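\documentclass[10pt,reqno]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\dd}{\mathop{}\!\mathrm d}
\newcommand{\rin}{\rho_{\mathrm{in}}}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\dist}{dist}

\title{Convergence to equilibrium from smooth positive data:\\
low-temperature repulsive attention with bounded eigenvalue spread\\
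and small-bandwidth Gaussian MMD flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider mean-field repulsive self-attention on the sphere, with or without softmax normalization, for a symmetric positive definite interaction matrix. In every dimension, we prove that the solution starting from any given smooth positive density converges to the minimizer of the interaction energy, provided that the eigenvalues of the matrix lie in an interval of fixed length and exceed a threshold depending on this length and on the density. The initial density need not be close to the minimizer, and the minimizer need not be close to uniform. The convergence holds in $C^\infty$, and the map transporting the tokens converges to a diffeomorphism. The same method applies to the gradient flow of the Gaussian maximum mean discrepancy on spheres and flat tori. It carries any smooth positive density to any other, for every fixed bandwidth below a threshold depending on the two densities.
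\end{abstract}

\section{Introduction}

Particles that repel each other are expected to spread out until their distribution has least energy. For mean-field gradient flows this can be justified when the energy is convex along Wasserstein geodesics (cf.\ \citet{ags}) or when the interaction is of Coulomb type (cf.\ \citet{bv,cccf}). The kernels used in machine learning are often smooth, and in general neither mechanism is then available. Two prominent examples are self-attention in transformers (cf.\ \citet{sander,glpr}) and the gradient flow of the maximum mean discrepancy (MMD) used in generative modeling (cf.\ \citet{arbel}). A smooth force cannot break up a point mass, so these flows have singular stationary states at which they might stop.

For a symmetric positive definite matrix $D\in\mathbb R^{d\times d}$, $d\ge2$, and a probability measure $\mu$ on $\Sph$, the attention kernel, potential and energy are
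\[
K_D(x,y):=e^{x^\top Dy},\qquad
U_\mu(x):=\int K_D(x,y)\,\mu(\dd y),\qquad
\cE_D(\mu):=\frac12\int U_\mu\dd\mu .
\]
We study the two standard models of repulsive self-attention, without and with softmax normalization:
\begin{align}
\partial_t\mu_t&=\diver(\mu_t\nabla U_{\mu_t}),\label{eq:W}\\
\partial_t\mu_t&=\diver(\mu_t\nabla\log U_{\mu_t}).\label{eq:S}
\end{align}
Both decrease $\cE_D$. \citet{burger} developed the gradient flow theory of \eqref{eq:S} and proved convergence to a stationary measure along a sequence of times. \citet{kachaiev} showed that the unique minimizer $\mu_D$ of $\cE_D$ has a smooth positive density and a constant potential, and that all other stationary measures are singular. As they point out, this does not prevent a solution with a density from having a singular limit. The question is therefore whether $\mu_D$ is actually reached. We prove that it is, from an arbitrary smooth positive density, when
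\begin{equation}\label{eq:regime}
D=\beta I+A,\qquad 0\preceq A\preceq aI,
\end{equation}
where $a$ is arbitrary and the inverse temperature $\beta$ is large in terms of $a$ and the density.

Several earlier results are close to ours. \citet{lin} prove global convergence by an entropy inequality for kernels that are diagonal in an eigenbasis of the Laplacian. This covers \eqref{eq:W} with $D=\beta I$, for all $\beta>0$ and for rough data, but it forces the equilibrium to be uniform. For MMD flows with a general target, \citet{arbel} obtain convergence under an assumed bound along the trajectory. \citet{cccf} treat Riesz kernels on the torus, globally in the Coulomb case and for data near the target otherwise. On finite time intervals, short-range repulsion is classically approximated by a porous medium equation \citep{oel,lmg}, and \citet{sander,bruno} identify the heat equation as the corresponding limit of softmax attention. \citet{agazzi} obtain estimates uniform in time for a singular nonlocal approximation of the heat equation, again with uniform equilibrium. We know of no earlier theorem giving convergence from large data to $\mu_D$ for non-scalar $D$, or to a general target for the unregularized Gaussian MMD flow.

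Approximation by a diffusion does not by itself settle the question. At fixed $\beta$ the equation has no smoothing effect, and singular stationary measures can lie arbitrarily close to the minimizer. The regular polygons for $d=2$ and $D=\beta I$ are an example.

\paragraph{Main contributions and structure of the paper.}
\begin{itemize}
\item For every $a\ge0$ and every smooth positive initial density there is $\beta_0$ such that, for all $D$ as in \eqref{eq:regime} with $\beta\ge\beta_0$, both \eqref{eq:W} and \eqref{eq:S} converge to $\mu_D$ in $C^\infty$ (Theorem~\ref{thm:attention}).
\item In the same regime, the dynamics stay within $O(1/\beta)$ of a local diffusion for all times, and $\mu_D$ is within $O(1/\beta)$ of the Bingham distribution proportional to $e^{-x^\top Ax}$ (Theorem~\ref{thm:attention}). Thus $\mu_D$ can be far from uniform.
\item On a sphere or a flat torus, the Gaussian MMD flow between any two smooth positive densities converges, for every fixed bandwidth below a threshold depending on the two (Theorem~\ref{thm:mmd}). No noise, regularization or annealing is used.
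\item We deduce a mean-field limit that is uniform in depth under the same assumptions (Corollary~\ref{cor:tokens}). For arbitrary $D\succ0$, we show that $\mu_D$ can be reached from any smooth positive density if the matrix may be changed finitely many times (Corollary~\ref{cor:all}).
\end{itemize}
Section~\ref{sec:kernel} contains the estimates on the kernel and on $\mu_D$. Section~\ref{sec:dynamics} analyzes the dynamics, and Section~\ref{sec:main} proves the main results.

\paragraph{Notation.}
The manifold $M$ is the sphere $\Sph$, of dimension $n=d-1$, or the torus $\mathbb R^n/\mathbb Z^n$. Densities, integrals and the inner product $\inner{\cdot}{\cdot}$ refer to the normalized volume measure. In particular, $w_D$ is the probability density of $\mu_D$. We identify kernels with their integral operators, and $\preceq$ is the order of quadratic forms. The operators $\nabla,\diver,\Delta$ are intrinsic. We set $\Lambda:=(1-\Delta)^{1/2}$ and write $\norm{g}_r:=\norm{\Lambda^rg}_{L^2}$, so that $\norm{g}_{C^r}\le C_r\norm{g}_{r+n}$. All regularity indices are integers.

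We write $\Omega_l$ for the fields $x_i\partial_j-x_j\partial_i$, $i<j$, on the sphere and $\partial_i$ on the torus. They are skew-adjoint, they commute with $\Delta=\sum_l\Omega_l^2$, and every vector field satisfies $v=\sum_l(v\cdot\Omega_l)\Omega_l$.

Our nonlocal equations have smooth velocities that depend in a Lipschitz way on the measure. Hence they have unique global solutions, which depend continuously on the initial measure on bounded time intervals \citep{dobrushin}. The solution is the push-forward of the initial measure by the flow map $X_t$ of the velocity, so a smooth positive density remains smooth and positive.

\section{Properties of the interaction kernel}\label{sec:kernel}

Let $G_\beta$ be the Gaussian Markov operator of bandwidth $\beta^{-1/2}$. On the torus, $G_\beta=e^{\Delta/(2\beta)}$. On the sphere,
\[
G_\beta(x,y)=Z_\beta^{-1}e^{\beta x^\top y},\qquad Z_\beta:=\int e^{\beta x^\top y}\dd y,
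\]
which is a multiple of $e^{-\beta|x-y|^2/2}$. The operator $G_\beta$ is positive definite and commutes with every $\Omega_l$. We treat all models at once by writing
\begin{equation}\label{eq:main}
\partial_t\rho=\diver\bigl(\rho\,\nabla F(K(\rho-\pi))\bigr),\qquad \rho_0=\rin,
\end{equation}
where $\rin$ is a smooth positive probability density. There are two cases, each with an equilibrium $w$ and a weight $V$.
\begin{itemize}
\item \emph{Attention case.} Here $M=\Sph$, the matrix $D$ is as in \eqref{eq:regime}, and $K=K_D/Z_\beta$, $\pi=0$, $w=w_D$, $V(x)=x^\top Ax$. The choice $F(z)=\log z$ gives \eqref{eq:S}. The choice $F(z)=z$ gives \eqref{eq:W} observed at time $t/Z_\beta$. By \citet[Section~3]{kachaiev}, $w$ is smooth and positive and $Kw$ equals a constant $c_\beta$. We have $c_\beta=\inner{w}{K1}\in[e^{-a},e^a]$.
\item \emph{Gaussian case.} Here $K=G_\beta$, $F(z)=z$, $V=0$, and $w=\pi$ is a smooth positive probability density. Then \eqref{eq:main} is the Wasserstein gradient flow of the squared MMD $\frac12\inner{\rho-\pi}{G_\beta(\rho-\pi)}$.
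\end{itemize}
Unless stated otherwise, constants and the meaning of ``large $\beta$'' may depend on $M,a,\rin,\pi$ and on the indices in the statement. They do not depend on $\beta$ or on the particular matrix $A$.

In coordinates where $A$ is diagonal, with diagonal $\mathbf a$, expanding $e^{x^\top Ay}$ over multi-indices gives
\begin{equation}\label{eq:chi}
K=\sum_\alpha\chi_\alpha G_\beta\chi_\alpha,\qquad
\sum_\alpha\chi_\alpha^2=e^V,\qquad
\sum_\alpha\norm{\chi_\alpha}_{C^r}^2\le C_r,
\end{equation}
with $\chi_\alpha(x)=(\mathbf a^\alpha/\alpha!)^{1/2}x^\alpha$. In the Gaussian case \eqref{eq:chi} holds with the single term $\chi_0=1$.

\begin{proposition}[Expansion and one-sided bound]\label{prop:kernel}
Let $\beta\ge1$.
\begin{enumerate}[(i)]
\item $\norm{Kg}_{C^r}\le C_r\beta^{r+n}\norm{g}_0$.
\item There are differential operators $P_j$ with smooth coefficients, independent of $\beta$, with $P_0g=e^Vg$, such that for all $r,J$ and some $r'$,
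\[
\Bigl\|Kg-\sum_{j=0}^J\beta^{-j}P_jg\Bigr\|_{C^r}\le C\beta^{-J-1}\norm{g}_{C^{r'}}.
\]
\item Let $\cA=p_2\Delta+p_1\cdot\nabla+p_0$ with $p_2>0$. Then $\inner{g}{\cA Kg}\le C\norm{g}_0^2$, where $C$ depends on $\cA$ only through $\min p_2$ and the $C^1$ norms of the coefficients.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) follows by differentiating the kernel. For $G_\beta$, part (ii) with $r=0$ is Laplace's method. The resulting operators are invariant under isometries, so applying the estimate to $\Omega_{l_1}\cdots\Omega_{l_i}g$ gives all $r$. The statement for $K$ follows from \eqref{eq:chi}.

For (iii), write $G=G_\beta$. We have
\begin{equation}\label{eq:moments}
\sup_x\int\Bigl(|\nabla_xG(x,y)|\dist(x,y)+|\Delta_xG(x,y)|\dist(x,y)^2\Bigr)\dd y\le C.
\end{equation}
On the sphere this follows from $|\nabla_xG|\le\beta|x-y|G$, $|\Delta_xG|\le(\beta^2|x-y|^2+n\beta)G$ and $\int|x-y|^{2j}G\dd y\le C_j\beta^{-j}$. On the torus it follows from the same bounds on $\mathbb R^n$ by periodization.

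Fix $\chi=\chi_\alpha$ and put $z=\chi g$. By the product rule,
\[
\inner{g}{\cA(\chi Gz)}=\inner{p_2z}{\Delta Gz}+\sum_l\inner{h_lg}{\Omega_lGz}+\inner{(\cA\chi)g}{Gz},
\qquad \norm{h_l}_{C^1}\le C\norm{\chi}_{C^2}.
\]
The kernel of $\Delta G$ is symmetric, so the first term equals
\[
\inner{\sqrt{p_2}\,z}{\Delta G(\sqrt{p_2}\,z)}
+\frac12\iint\bigl(\sqrt{p_2(x)}-\sqrt{p_2(y)}\bigr)^2\Delta_xG(x,y)\,z(x)z(y).
\]
Its first summand is nonpositive, since $\Delta G\preceq0$. The kernel of $\Omega_lG$ is antisymmetric, so
\[
\inner{h_lg}{\Omega_lGz}=\frac12\iint\bigl(h_l(x)\chi(y)-h_l(y)\chi(x)\bigr)(\Omega_lG)(x,y)\,g(x)g(y).
\]
Schur's test and \eqref{eq:moments} bound both double integrals by $C\norm{\chi}_{C^2}^2\norm{g}_0^2$. The term $\inner{(\cA\chi)g}{Gz}$ obeys the same bound. Summing over $\alpha$ proves (iii).
\end{proof}

\paragraph{Decay of the eigenvalues.}
Set $\phi(k):=k\log(e+k)$ on the sphere and $\phi(k):=k+k^2$ on the torus. For $\Theta\ge2$, consider the condition
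\begin{equation}\label{eq:spec}
\Theta^{-1}e^{-\phi(\Theta\Lambda)}\preceq K\preceq\Theta\, e^{-\phi(\Lambda/\Theta)}.
\end{equation}
It becomes weaker as $\Theta$ grows, and it does not require $K$ to commute with $\Delta$.

\begin{proposition}[Spectral bounds]\label{prop:spec}
For large $\beta$, condition \eqref{eq:spec} holds with $\Theta=\beta^3$ for $K$, and in the attention case also for $K/c_\beta$. For arbitrary $D\succ0$ and $c>0$, it holds for $cK_D$ with some $\Theta$, locally uniformly in $(D,c)$.
\end{proposition}

\begin{proof}
On the torus, use $G_\beta=e^{-(\Lambda^2-1)/(2\beta)}$ and $k^2\le\phi(k)\le1+2k^2$.

On the sphere, the Funk--Hecke formula shows that $G_\beta$ acts on harmonics of degree $\ell$ by $\gamma_\ell=I_{\nu+\ell}(\beta)/I_\nu(\beta)$, where $\nu=d/2-1$. The ratios $r_j=I_{\nu+j}(\beta)/I_{\nu+j-1}(\beta)$, $j\ge1$, lie in $(0,1]$ and satisfy $1/r_j=2(\nu+j)/\beta+r_{j+1}$ \citep[Sections~10.29 and~10.37]{nist}. Hence $(1+(d+2j)/\beta)^{-1}\le r_j\le\min\{1,\beta/(2j)\}$, and
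\begin{equation}\label{eq:gamma}
\Bigl(1+\frac{d+2\ell}{\beta}\Bigr)^{-\ell}\le\gamma_\ell\le1,
\qquad\gamma_\ell\le(\beta/\ell)^{\ell/2}\quad\text{if }\ell\ge\beta.
\end{equation}
The corresponding eigenvalue $\lambda$ of $\Lambda$ lies between $\max\{1,\ell\}$ and $\ell+d$. Suppose that $\Theta\ge\beta^2+(d+2)/\beta+2d+16$. Then \eqref{eq:gamma} gives $\gamma_\ell\ge e^{-\phi(\Theta\lambda)}$. If $\lambda\le\Theta$, then $\gamma_\ell\le1\le e^{2-\phi(\lambda/\Theta)}$. Otherwise $\ell\ge\max\{\beta^2,d,16\}$, and $\gamma_\ell\le\ell^{-\ell/4}\le e^{-\phi(\ell/8)}\le e^{-\phi(\lambda/\Theta)}$.

Finally, $K_D=\sum_\alpha\boldsymbol\lambda^\alpha x^\alpha y^\alpha/\alpha!$ in an eigenbasis of $D$, where $\boldsymbol\lambda$ lists the eigenvalues. So $K_{\lambda_{\min}I}\preceq K_D\preceq K_{\lambda_{\max}I}$, which proves the last assertion. In the regime \eqref{eq:regime} it gives $G_\beta\preceq K\preceq e^aG_{\beta+a}$, which proves the first.
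\end{proof}

\paragraph{A commuting differential operator.}
We need to control the derivatives of $w_D$ as $\beta\to\infty$. The equation $Kw=c_\beta$ is severely ill-posed, but it can be diagonalized. The commutation relation used below reduces for $d=2$ to Whittaker's integral equation for Mathieu functions \citep[Chapter~XIX]{ww}. It is of the same kind as the one exploited by \citet{slepian}.

\begin{proposition}[The energy gap controls Sobolev norms]\label{prop:gap}
Consider the attention case. Let $r,N\ge1$ and $r'=r+n+2N$. For large $\beta$ and every smooth $g$,
\[
\norm{g-w}_r\le C\beta^{(r+n)/2}\inner{g-w}{K(g-w)}^{1/2}+C\beta^{-N}\bigl(1+\norm{g}_{r'}\bigr).
\]
\end{proposition}

\begin{proof}
Direct differentiation gives
\[
(\Delta_x+|Dx|^2)K_D(x,y)=\bigl(|Dx|^2+|Dy|^2-(x^\top Dy)^2-n\,x^\top Dy\bigr)K_D(x,y),
\]
which is symmetric in $x,y$. Thus $K$ commutes with $H:=-\Delta+W$, where $W(x):=(\beta+a)^2-|Dx|^2$. With $\Gamma:=(1+a)^2$, we have $0\le W\le\Gamma\beta$ and $\norm{W}_{C^r}\le C_r\beta$ on the sphere. Choose an orthonormal basis of joint eigenfunctions,
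\[
H\psi=\xi^2\psi,\qquad K\psi=\kappa\psi,\qquad\xi\ge0.
\]
Since $H\succeq-\Delta$, at most $CR^n$ of them have $\xi\le R$, for $R\ge1$. The equation
\begin{equation}\label{eq:eig}
(\xi^2+\Delta)\psi=W\psi
\end{equation}
gives $\norm{\psi}_r\le C_r(\xi^2+\beta)^{r/2}$, by induction for even $r$ and then by interpolation.

\emph{A lower bound on $\kappa$.} By \eqref{eq:eig}, $\norm{(\xi^2+\Delta)\psi}_0\le\Gamma\beta$. So at least three quarters of $\norm{\psi}_0^2$ is carried by harmonics of degree at most $L:=(\xi^2+2\Gamma\beta)^{1/2}$. From $K\succeq G_\beta$ and \eqref{eq:gamma},
\[
\kappa\ge\tfrac34\bigl(1+(d+2L)/\beta\bigr)^{-L}.
\]
If $\xi^2\le80\Gamma\beta$, this is bounded below by a positive constant. Then $|\inner{g-w}{\psi}|\le C\inner{g-w}{K(g-w)}^{1/2}$, and these eigenfunctions contribute the first term of the claim.

From now on let $\xi^2>80\Gamma\beta$. Then $L\le\xi+\Gamma\beta/\xi\le2\xi$, and $\xi\ge d$ for large $\beta$. Therefore
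\begin{equation}\label{eq:kappa}
\kappa\ge\tfrac34e^{-5\Gamma}(1+5\xi/\beta)^{-\xi}.
\end{equation}

\emph{The low harmonics of $\psi$.} Let $\Pi_\ell$ be the projection onto harmonics of degree at most $\ell$, and put $m:=\lfloor(\xi-d)/2\rfloor$. For large $\beta$ we have $m\ge\xi/3$. As $W$ is a quadratic polynomial, $\Pi_\ell W=\Pi_\ell W\Pi_{\ell+2}$. For $0\le j<m$, the operator $\xi^2+\Delta$ is at least $\xi^2-(2j+d)^2\ge2\xi(m-j)$ on the range of $\Pi_{2j}$. So \eqref{eq:eig} gives
\[
\norm{\Pi_{2j}\psi}_0\le\frac{\Gamma\beta}{2\xi(m-j)}\norm{\Pi_{2j+2}\psi}_0,
\qquad\text{hence}\qquad
\norm{\Pi_{2j}\psi}_0\le\Bigl(\frac{e\Gamma\beta}{2\xi(m-j)}\Bigr)^{m-j}.
\]
The choice $j=0$ yields $|\inner{1}{\psi}|\le(5\Gamma\beta/\xi^2)^m\le\xi^{d+2}(5\Gamma\beta/\xi^2)^{\xi/2}$. Since $Kw=c_\beta$, we have $\inner{w}{\psi}=c_\beta\inner{1}{\psi}/\kappa$. With \eqref{eq:kappa} and $\beta\ge2000\Gamma$, this gives
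\[
|\inner{w}{\psi}|\le C\xi^{d+2}\Bigl(\frac{\sqrt{5\Gamma\beta}}{\xi}+5\sqrt{\frac{5\Gamma}{\beta}}\Bigr)^{\xi}\le C\xi^{d+2}2^{-\xi}.
\]
The choice $j=\lfloor m/2\rfloor$ yields $\norm{\Pi_{2j}\psi}_0\le8^{-\xi/6}$, so that
\[
|\inner{g}{\psi}|\le8^{-\xi/6}\norm{g}_0+\norm{(1-\Pi_{2j})g}_0\le C\xi^{-r'}\norm{g}_{r'}.
\]
The remaining eigenfunctions therefore contribute at most $C(1+\norm{g}_{r'})\sum\xi^{r-r'}$ to $\norm{g-w}_r$. By the counting bound, the sum is at most $C\beta^{(r+n-r')/2}=C\beta^{-N}$.
\end{proof}

\section{Properties of the dynamics}\label{sec:dynamics}

The argument compares two powers of $\beta$. We show that the solution follows a local diffusion, corrected to high order in $1/\beta$, for a time of order $\log\beta$. This brings it within $\beta^{-N}$ of $w$ in a Sobolev norm, for any prescribed $N$. We then show that the basin of attraction of $w$ contains a Sobolev ball of radius $\beta^{-C}$, with a fixed exponent $C$. Taking $N>C$ gives convergence.

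\subsection{The local equation}

Replacing $K$ by $P_0$ in \eqref{eq:main} gives
\begin{equation}\label{eq:local}
\partial_t\bar\rho=\diver\bigl(\bar\rho\,\nabla F(q)\bigr),\qquad q:=e^V(\bar\rho-\pi),\qquad\bar\rho_0=\rin.
\end{equation}
Its equilibrium is $\bar w:=e^{-V}/\int e^{-V}$ in the attention case and $\bar w:=\pi$ in the Gaussian case. The corresponding value of $q$ is a constant $\bar c$.

\begin{proposition}[Relaxation of the local equation]\label{prop:local}
Problem \eqref{eq:local} has a global smooth solution, bounded below by a positive constant. There is $\theta>0$ such that $\norm{\bar\rho_t-\bar w}_{C^r}\le C_re^{-\theta t}$ for all $r$ and $t\ge0$.
\end{proposition}

\begin{proof}
The equation reads $e^{-V}\partial_tq=\diver(\bar\rho F'(q)\nabla q)$. We use the classical theory of quasilinear parabolic equations \citep[Chapters~III--V]{lsu}. A smooth solution exists as long as $\bar\rho$ stays in a compact subset of $(0,\infty)$. The H\"older and Schauder estimates then bound all its derivatives in terms of that subset and the data, independently of the length of the time interval. By the maximum principle, $\min q$ does not decrease and $\max q$ does not increase. In the attention case this bounds $\bar\rho$ above and below for all times.

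In the Gaussian case it bounds $q$ and $\bar\rho$, but positivity needs an argument. At a spatial minimum of $\bar\rho$ we have $\partial_t\bar\rho\ge-\norm{\Delta\pi}_{C^0}\bar\rho$, so the solution is global. For a uniform lower bound we use an estimate of the type of \citet{ab}; see \citet{kim} for equations with drift. Put $z:=\Delta q$ and $\vartheta:=q+\pi/2$. Then
\begin{equation}\label{eq:q}
\partial_tq=\bar\rho z+|\nabla\vartheta|^2-\tfrac14|\nabla\pi|^2.
\end{equation}
Let $\mathcal P:=\partial_t-\bar\rho\Delta-2\nabla(\bar\rho+\vartheta)\cdot\nabla$. Since $M$ has nonnegative Ricci curvature, Bochner's formula gives $\Delta|\nabla\vartheta|^2\ge2\nabla\vartheta\cdot\nabla\Delta\vartheta$. From \eqref{eq:q} we obtain
\[
\mathcal Pz\ge z(z+\Delta\pi)+\nabla\vartheta\cdot\nabla\Delta\pi-\tfrac14\Delta|\nabla\pi|^2,
\qquad
\mathcal Pq=-3|\nabla q|^2-2\nabla\pi\cdot\nabla q.
\]
Hence $\mathcal P(z-q)\ge z^2/2-C$. At a minimum of $z-q$ over $[0,T]\times M$ attained at a positive time, the left side is nonpositive. It follows that $z\ge-C$ for all times, and \eqref{eq:q} gives $\partial_tq\ge\frac12|\nabla q|^2-C$. Integrating along a geodesic, as in \citet{liyau}, we find
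\begin{equation}\label{eq:harnack}
q(t+\tau,x)\ge q(t,y)-C\tau-\frac{\dist(x,y)^2}{2\tau},\qquad\tau>0.
\end{equation}

Let $m:=\frac12\min\pi$, so that $\bar\rho\ge m$ where $q\ge-m$. The identity $\frac{\dd}{\dd t}\int q^2=-2\int\bar\rho|\nabla q|^2$ provides times $t_i$ with $\nabla\max\{q(t_i),-m\}\to0$ in $L^2$. Along a subsequence, $\max\{q(t_i),-m\}$ converges in $L^2$ to a constant, which is at least $\int q=0$. So the measure of $\{q(t_i)<-m/3\}$ tends to zero. Fix $\tau,R>0$ with $C\tau\le m/3$ and $R^2/(2\tau)\le m/3$. For large $i$, every ball of radius $R$ contains a point $y$ with $q(t_i,y)\ge-m/3$. By \eqref{eq:harnack}, $q\ge-m$ everywhere at time $t_i+\tau$, and hence at all later times. This proves the uniform lower bound.

In both cases $\int e^{-V}(q-\bar c)=0$ by conservation of mass, and
\[
\frac{\dd}{\dd t}\int e^{-V}(q-\bar c)^2=-2\int\bar\rho F'(q)|\nabla q|^2.
\]
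The Poincar\'e inequality gives $\norm{q-\bar c}_0\le Ce^{-2\theta t}$ for some $\theta>0$. The uniform bounds on the derivatives and the inequality $\norm{g}_r^2\le\norm{g}_0\norm{g}_{2r}$ complete the proof.
\end{proof}

\subsection{Approach to equilibrium in logarithmic time}

In the next proof, a high-order approximate solution compensates for the exponential loss in a stability estimate over a logarithmic time. This device is borrowed from \citet{grenier}.

\begin{proposition}[Entry into polynomially small neighborhoods]\label{prop:entry}
Let $r,N\ge1$. For large $\beta$ there is $T\le C\log\beta$ such that the solution of \eqref{eq:main} satisfies
\begin{gather}
\norm{\rho_T-w}_r\le\beta^{-N},\label{eq:entry}\\
\sup_{t\le T}\norm{\rho_t-\bar\rho_t}_r+\sup_{t\ge T}\norm{\bar\rho_t-\bar w}_r+\norm{w-\bar w}_r\le C\beta^{-1}.\label{eq:close}
\end{gather}
\end{proposition}

\begin{proof}
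\emph{Step 1: an approximate solution for all times.} We look for
\[
\tilde\rho=\bar\rho+\sum_{j=1}^J\beta^{-j}\rho^{(j)},
\]
with $J$ to be chosen at the end. Insert this into \eqref{eq:main}, and expand using Proposition~\ref{prop:kernel}(ii) and Taylor's formula for $F$. The terms of order zero give \eqref{eq:local}. Those of order $\beta^{-j}$ give
\begin{equation}\label{eq:corr}
\partial_t\rho^{(j)}=\cA_t\rho^{(j)}+\diver R^{(j)},\qquad
\cA_tg:=\diver\bigl(\bar\rho\,\nabla(F'(q)e^Vg)+g\nabla F(q)\bigr).
\end{equation}
The vector field $R^{(j)}$ is a smooth function of $x$ and of finitely many spatial derivatives of $\bar\rho,\rho^{(1)},\dots,\rho^{(j-1)}$. We solve these linear parabolic equations successively, with $\rho^{(j)}_0=0$. The solutions have mean zero.

The coefficients of $\cA_t$ converge exponentially to those of $\cA_\infty g=F'(\bar c)\diver(\bar w\nabla(e^Vg))$. For $g$ of mean zero, the Poincar\'e inequality and an integration by parts give
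\[
\inner{e^Vg}{\cA_\infty g}\le-c\norm{g}_1^2,\qquad
|\inner{e^Vg}{(\cA_t-\cA_\infty)g}|\le Ce^{-\theta t}\norm{g}_1^2.
\]
After decreasing $\theta$ once and for all, we therefore have, for some $t_0$,
\begin{equation}\label{eq:coercive}
\inner{e^Vg}{\cA_tg}\le-2\theta\inner{e^Vg}{g},\qquad t\ge t_0.
\end{equation}

We claim that each $\rho^{(j)}_t$ has a smooth limit $\rho^{(j)}_\infty$, approached at rate $e^{-\theta t}$ in every $C^i$ norm. Assume this for the smaller indices. Then it also holds for $R^{(j)}$. Let $\rho^{(j)}_\infty$ be the solution of mean zero of $\cA_\infty\rho^{(j)}_\infty=-\diver R^{(j)}_\infty$. The difference $z=\rho^{(j)}-\rho^{(j)}_\infty$ solves $\partial_tz=\cA_tz+O(e^{-\theta t})$, with the error bounded in every $C^i$. By \eqref{eq:coercive}, $\norm{z_t}_0\le Ce^{-\theta t}$. Interior parabolic estimates on $[t-1,t]\times M$ give the same decay in every $C^i$, which proves the claim.

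All the $\rho^{(j)}$ are thus bounded in every $C^i$, uniformly in time. With $\tilde q:=K(\tilde\rho-\pi)$, we obtain
\begin{equation}\label{eq:resid}
\sup_{t\ge0}\norm{\partial_t\tilde\rho-\diver(\tilde\rho\nabla F(\tilde q))}_{C^i}\le C_{i,J}\beta^{-J-1},
\qquad
\sup_{t\ge0}\bigl(\norm{\tilde\rho-\bar\rho}_{C^i}+\norm{\tilde q-q}_{C^i}\bigr)\le C_{i,J}\beta^{-1}.
\end{equation}
Moreover $\tilde\rho_t$ has a limit $\tilde w$, which is a positive probability density for large $\beta$, and $\norm{\tilde\rho_t-\tilde w}_r\le C_Je^{-\theta t}$.

\emph{Step 2: identification of the limit.} We show that, if $J\ge r+n+2N+2$, then
\begin{equation}\label{eq:ww}
\norm{\tilde w-w}_r\le C_J\beta^{-N-1}.
\end{equation}
In the Gaussian case, the flux in \eqref{eq:main} vanishes at $\rho=\pi$ for every $\beta$. By induction, $R^{(j)}_\infty=0$ and $\rho^{(j)}_\infty=0$, so $\tilde w=w$.

In the attention case, $\partial_t\tilde\rho\to0$ as $t\to\infty$ by \eqref{eq:local} and \eqref{eq:corr}. So \eqref{eq:resid} gives $\diver(\tilde w\nabla F(K\tilde w))=O(\beta^{-J-1})$ in every $C^i$. By elliptic regularity, $F(K\tilde w)$ has oscillation $O(\beta^{-J-1})$, and hence so does $K\tilde w$. Since $Kw$ is constant and $\tilde w,w$ are probability densities,
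\[
\inner{\tilde w-w}{K(\tilde w-w)}=\inner{\tilde w-w}{K\tilde w}\le\max K\tilde w-\min K\tilde w\le C_J\beta^{-J-1}.
\]
Proposition~\ref{prop:gap}, with $g=\tilde w$ and $N+1$ in place of $N$, gives \eqref{eq:ww}.

\emph{Step 3: comparison with the true solution.} Put $\delta:=\rho-\tilde\rho$, $\eta:=K\delta$ and $v:=\nabla F(\tilde q+\eta)$. Then $\delta_0=0$ and
\begin{equation}\label{eq:delta}
\partial_t\delta=\diver(\delta v)+\diver\bigl(\tilde\rho\,\nabla(F(\tilde q+\eta)-F(\tilde q))\bigr)+S,
\end{equation}
where $\norm{S}_r\le\beta^{-J}$ for $\beta$ large in terms of $J$. Let $p:=r+2+n$, and consider a time interval starting at $0$ on which $\norm{\delta}_0\le\beta^{-2p-1}$. Proposition~\ref{prop:kernel}(i) gives
\[
\norm{\eta}_{C^{r+2}}\le C\beta^p\norm{\delta}_0\le C\beta^{-1},\qquad
\norm{\eta}_{C^2}^2\le C\beta^{-1}\norm{\delta}_0.
\]
Below, $C_*\ge1$ is independent of $J$, provided that $\beta$ is large in terms of $J$. This is possible because the second estimate in \eqref{eq:resid} lets us bound $\tilde\rho$ and $\tilde q$ in terms of $\bar\rho$ and $q$ alone. In particular, $v$ is bounded in $C^{r+1}$ independently of $J$.

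Test \eqref{eq:delta} with $\delta$. The transport term gives $\frac12\int\delta^2\diver v$. In the second term, write
\[
F(\tilde q+\eta)-F(\tilde q)=F'(\tilde q)K\delta+Q,\qquad\norm{Q}_{C^2}\le C\norm{\eta}_{C^2}^2.
\]
The linear part is controlled by Proposition~\ref{prop:kernel}(iii), applied to $\cA\varphi=\diver(\tilde\rho\nabla(F'(\tilde q)\varphi))$. Hence
\[
\frac{\dd}{\dd t}\norm{\delta}_0\le C_*\norm{\delta}_0+\beta^{-J}.
\]
In $H^r$ we regard \eqref{eq:delta} as a continuity equation with velocity bounded in $C^{r+1}$ and a source. This gives
\[
\frac{\dd}{\dd t}\norm{\delta}_r\le C_*\norm{\delta}_r+C_*\beta^p\norm{\delta}_0+\beta^{-J}.
\]
By Gr\"onwall's inequality, $\norm{\delta_t}_0\le\beta^{-J}e^{C_*t}$ and $\norm{\delta_t}_r\le2\beta^{p-J}e^{2C_*t}$.

Now set $T:=\theta^{-1}(N+1)\log\beta$ and choose
\[
J>2C_*(N+1)/\theta+2p+2N+2.
\]
The assumed bound on $\norm{\delta}_0$ is then strictly improved up to time $T$, so by continuity it holds on $[0,T]$. There we have $\norm{\delta}_r\le2\beta^{-N-1}$. Together with $e^{-\theta T}=\beta^{-N-1}$ and \eqref{eq:ww}, this gives $\norm{\rho_T-w}_r\le C\beta^{-N-1}$, and hence \eqref{eq:entry}. Estimate \eqref{eq:close} follows from the same bounds, \eqref{eq:resid} and Proposition~\ref{prop:local}.
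\end{proof}

\subsection{The size of the basin of attraction}\label{sec:basin}

In this subsection $K$ is any symmetric operator with a smooth kernel, and $w$ is a smooth positive probability density. We consider
\begin{equation}\label{eq:pert}
\partial_t\rho=\diver(\rho\nabla\Phi(u)),\qquad f:=\rho-w,\qquad u:=Kf-\inner{w}{Kf},
\end{equation}
with $\Phi(u)=u$ or $\Phi(u)=\log(1+u)$. The first choice covers \eqref{eq:W} and the MMD flow. The second covers \eqref{eq:S} once the kernel is normalized by $Kw=1$, because then $\inner{w}{Kf}=\int f=0$.

Let $s_0:=n+3$ and fix $s\ge s_0$. We assume that $\Theta\ge2$ is such that
\begin{equation}\label{eq:hyp}
\eqref{eq:spec}\text{ holds},\qquad\norm{w}_{C^{s+2}}\le\Theta,\qquad w\ge\Theta^{-1}.
\end{equation}
What matters is that all constants be polynomial in $\Theta$. Accordingly, $x\lesssim y$ means $x\le\Theta^Cy$ with $C$ depending only on $M$ and $s$, and $x\approx y$ means $x\lesssim y\lesssim x$.

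\paragraph{Tools and notation.}
The function
\[
k(t):=\max\{1,\phi^{-1}(\log_+t)\},\qquad t>0,
\]
measures the highest frequency damped by time $t$. It is nondecreasing. Since $\phi'\ge1$, and $\phi(k)\le2k^2$ for $k\ge1$, we have
\begin{equation}\label{eq:slow}
k(\lambda t)\le k(t)+\log\lambda\le(1+\log\lambda)k(t)\quad(\lambda\ge1),\qquad
k(t)^2\ge\tfrac12\log t.
\end{equation}
Distinguishing $tb\ge1$ from $tb<1$, we deduce
\begin{equation}\label{eq:mult}
\min\{1,tb\}\,k(1/b)^p\le C_p\,k(t)^p\qquad(t,b>0,\ p\ge0).
\end{equation}

Let $\cL g:=-\diver(w\nabla g)$. If $\int g=0$ or $\int wg=0$, then
\begin{equation}\label{eq:ell}
\norm{\cL g}_\ell\approx\norm{g}_{\ell+2},\qquad-1\le\ell\le s+1.
\end{equation}
For $\ell=-1$ this follows from the Poincar\'e inequality. The other cases follow by induction from $-w\Delta g=\cL g+\nabla w\cdot\nabla g$.

Let $\cX$ be the space of elements of $H^{-1}$ with mean zero, with inner product $\inner{f}{g}_\cX:=\inner{\cL^{-1}f}{g}$. Then $\norm{f}_\cX\approx\norm{f}_{-1}$. The operator $B:=\cL K$ satisfies $\inner{Bf}{g}_\cX=\inner{Kf}{g}$. By \eqref{eq:spec}, it is self-adjoint, positive definite and compact on $\cX$, with eigenvalues $0<b_j\lesssim1$. Write $\hat f_j$ for the coefficients of $f$ in an orthonormal eigenbasis, and set
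\[
\omega_j:=k(1/b_j),\qquad[f]_\ell^2:=\sum_j\omega_j^{2\ell+2}\hat f_j^{\,2}.
\]
Although $B$ need not commute with $\Delta$, these norms are the usual Sobolev norms up to polynomial factors.

\begin{proposition}[Adapted Sobolev norms]\label{prop:norms}
For $-1\le\ell\le s+1$ and smooth $f$ of mean zero, $[f]_\ell\approx\norm{f}_\ell$.
\end{proposition}

\begin{proof}
The case $\ell=-1$ was noted above, so let $p:=\ell+1\ge1$. We use a quadratic version of the $K$-functional of real interpolation \citep{bergh}. For positive quadratic forms $Q_0,Q_1$ on $\cX$, define
\[
\mathcal J(f):=\int_1^\infty\inf_{g\in\cX}\bigl\{Q_0(f-g)+e^{\phi(\omega)}Q_1(g)\bigr\}\,\omega^{-2p-1}\dd\omega.
\]
This is monotone and homogeneous in the pair $(Q_0,Q_1)$. If $Q_0=\sum\hat f_j^{\,2}$ and $Q_1=\sum b_j\hat f_j^{\,2}$ in some basis, then
\[
\mathcal J(f)=\sum_j\Psi(b_j)\hat f_j^{\,2},\qquad
\Psi(b):=\int_1^\infty\frac{be^{\phi(\omega)}}{1+be^{\phi(\omega)}}\,\omega^{-2p-1}\dd\omega.
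\]
Write $k=k(1/b)$. The fraction is at least $1/2$ for $\omega\ge k$. If $k>2$, it is at most $e^{-k/2}$ for $\omega\le k/2$. Hence $\Psi(b)$ is comparable to $k(1/b)^{-2p}$, with constants depending only on $p$.

Take $Q_0(f)=\norm{f}_\cX^2$ and $Q_1(f)=\inner{f}{Kf}$. By \eqref{eq:spec}, up to factors $\Theta^{\pm C}$ this pair lies between the two pairs $\bigl(\norm{f}_{-1}^2,\inner{f}{e^{-\phi(\Theta^{\pm1}\Lambda)}f}\bigr)$. These are diagonal in an eigenbasis of $\Lambda$, and the eigenvalue $\lambda\ge1$ corresponds to $b=\lambda^2e^{-\phi(\Theta^{\pm1}\lambda)}$. For both signs, \eqref{eq:slow} gives
\[
\frac{\lambda}{64\Theta^2}\le\max\Bigl\{1,\frac\lambda\Theta-2\log\lambda\Bigr\}\le k(1/b)\le\Theta\lambda.
\]
Comparing the three values of $\mathcal J$, we obtain $\sum_j\omega_j^{-2p}\hat g_j^{\,2}\approx\norm{g}_{-1-p}^2$ for all $g\in\cX$. By duality and \eqref{eq:ell},
\[
[f]_\ell=\sup_{g\in\cX\setminus\{0\}}\frac{\inner{f}{g}_\cX}{(\sum_j\omega_j^{-2p}\hat g_j^{\,2})^{1/2}}
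\approx\sup_{g\in\cX\setminus\{0\}}\frac{\inner{\cL^{-1}f}{g}}{\norm{g}_{-1-p}}
=\norm{\cL^{-1}f}_{\ell+2}\approx\norm{f}_\ell,
\]
where $\cL^{-1}f$ is taken with mean zero.
\end{proof}

We now couple energy dissipation with a bound in a higher Sobolev norm, as \citet{cccf} do for Riesz kernels. Here the dissipation controls no Sobolev norm of $f$, so the higher bound has to be obtained differently. We split the solution into a smooth part produced by the linear term and a remainder estimated as for a transport equation. It is convenient to start at time $1$.

\begin{proposition}[Polynomial basin of attraction]\label{prop:basin}
There is an exponent $C_s$, depending only on $M$ and $s$, with the following property. Assume \eqref{eq:hyp}, and let $\rho$ be a smooth probability density solving \eqref{eq:pert} on $[1,\infty)$ with $\norm{f_1}_{s_0}\le\Theta^{-C_s}$. Then, for $t\ge1$ and $-1\le\ell\le s$,
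\begin{gather*}
\norm{f_t}_\ell+\int_t^{2t}\norm{u_\tau}_{\ell+2}\dd\tau\le\Theta^{C_s}k(t)^{\ell-s}\norm{f_1}_s,\\
\inner{f_t}{Kf_t}\le\Theta^{C_s}\,t^{-1}k(t)^{-2s-2}\norm{f_1}_s^2.
\end{gather*}
\end{proposition}

\begin{proof}
With $v:=\nabla\Phi(u)$, the equation reads
\[
\partial_tf=-Bf+\cN,\qquad\cN:=\diver(fv)-\cL(\Phi(u)-u).
\]
Write $f=g+h$, where
\[
g_t:=-\int_1^tBf_\tau\dd\tau,\qquad h_t:=f_1+\int_1^t\cN_\tau\dd\tau.
\]
Fix a finite time $T_*$, to which all times and time integrals below are restricted. For $r\in\{s_0,s\}$ put
\[
Y_r:=\sup_{1\le t\le T_*}\bigl(\norm{g_t}_r+\norm{h_t}_r\bigr),\qquad Y:=Y_{s_0}.
\]
Since $\cL u=Bf$, Proposition~\ref{prop:norms} and \eqref{eq:ell} give $\norm{u}_{\ell+2}\approx[Bf]_\ell$. By \eqref{eq:mult} with $t=1$, it follows that $\norm{u}_{C^2}\lesssim\norm{f}_{-1}$. We assume that $Y\le\Theta^{-C'}$, with $C'$ so large that $\rho\ge w/2$ and $\norm{u}_{C^2}\le1/2$. We will prove
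\begin{equation}\label{eq:boot}
Y_r\lesssim\norm{f_1}_r+YY_r,\qquad r\in\{s_0,s\},
\end{equation}
with an implicit exponent independent of $C'$. We abbreviate $k=k(t)$.

\emph{Step 1: decay.} Let $E:=\inner{f}{Kf}=\sum_jb_j\hat f_j^{\,2}$. Then
\begin{equation}\label{eq:diss}
E'=-2\int\rho\,\Phi'(u)|\nabla u|^2\le-\frac12\int w|\nabla u|^2=-\frac12\norm{Bf}_\cX^2.
\end{equation}
We use the splitting method of \citet{schonbek}. If $b_j<6/t$, then $\omega_j\ge k/3$ by \eqref{eq:slow}. Hence
\[
\frac6tE\le\norm{Bf}_\cX^2+\frac{36}{t^2}(k/3)^{-2r-2}[f]_r^2,
\qquad\text{so}\qquad(t^3E)'\lesssim t\,k^{-2r-2}Y_r^2.
\]
Integrating, and using \eqref{eq:slow} and $E(1)\lesssim Y_r^2$, gives the first estimate below. The second follows from it by \eqref{eq:diss} and the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:E}
E(t)\lesssim t^{-1}k^{-2r-2}Y_r^2,\qquad
\int_t^{2t}\norm{Bf}_\cX\lesssim k^{-r-1}Y_r.
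\end{equation}
For $-1\le\ell\le r$, separating $b_j\ge1/t$ from $b_j<1/t$ gives
\[
[f]_\ell\le k^{\ell+1}(tE)^{1/2}+k^{\ell-r}[f]_r,\qquad
[Bf]_\ell\le k^{\ell+1}\norm{Bf}_\cX+t^{-1}k^{\ell-r}[f]_r.
\]
As $k(2t)\le2k(t)$, we conclude that
\begin{equation}\label{eq:decay}
\norm{f_t}_\ell+\int_t^{2t}\norm{u}_{\ell+2}\lesssim k^{\ell-r}Y_r.
\end{equation}
By Sobolev embedding and $s_0=n+3$, this includes the bounds
\begin{equation}\label{eq:list}
\begin{gathered}
\norm{f_t}_{C^0}+\norm{u_t}_{C^0}+\int_t^{2t}\bigl(\norm{u}_{C^2}+k\norm{u}_{C^1}\bigr)\lesssim k^{-3}Y,\\
\int_t^{2t}\bigl(\norm{u}_{r+2}+k\norm{u}_{r+1}\bigr)\lesssim Y_r.
\end{gathered}
\end{equation}
We also need one more derivative of $g$. On the modes with $b_j\ge1/t$ we use $\omega_j\le k$. On the others we use the definition of $g$ and \eqref{eq:mult}. This gives
\begin{equation}\label{eq:bern}
[g_t]_{r+1}\le k[g_t]_r+\Bigl(\sup_{b_j<1/t}b_j\omega_j\Bigr)\int_1^t[f_\tau]_r\dd\tau\lesssim kY_r.
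\end{equation}

\emph{Step 2: the bound on $h$.} We use the Moser product, composition and commutator inequalities \citep[Chapter~13, Section~3]{taylor}. For $0\le i\le s+2$ they give $\norm{v}_i\le C\norm{u}_{i+1}$ and $\norm{\Phi(u)-u}_i\le C\norm{u}_{C^0}\norm{u}_i$. If $\Omega$ is a product of at most $r$ of the fields $\Omega_l$, they also give
\begin{gather*}
\norm{fv}_r\le C\bigl(\norm{v}_{C^0}\norm{f}_r+\norm{f}_{C^0}\norm{v}_r\bigr),\\
\norm{\Omega\diver(fv)-v\cdot\nabla\Omega f}_0\le C\bigl(\norm{v}_{C^1}\norm{f}_r+\norm{f}_{C^0}\norm{v}_{r+1}\bigr).
\end{gather*}
The quantity $\norm{h}_r^2$ is a positive linear combination of the terms $\norm{\Omega h}_0^2$. In their time derivatives, the term of highest order is
\[
\inner{\Omega h}{v\cdot\nabla\Omega f}=-\frac12\int(\Omega h)^2\diver v+\inner{\Omega h}{v\cdot\nabla\Omega g}.
\]
Consequently,
\[
\frac{\dd}{\dd t}\norm{h}_r\lesssim\norm{u}_{C^2}Y_r+\norm{u}_{C^1}\norm{g}_{r+1}+\bigl(\norm{f}_{C^0}+\norm{u}_{C^0}\bigr)\norm{u}_{r+2}.
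\]
By \eqref{eq:list} and \eqref{eq:bern}, the integral of the right side over $[t,2t]$ is $\lesssim k(t)^{-3}YY_r$. The series $\sum_ik(2^i)^{-3}$ converges by \eqref{eq:slow}. Therefore
\begin{equation}\label{eq:h}
\sup_t\norm{h_t}_r\lesssim\norm{f_1}_r+YY_r.
\end{equation}

\emph{Step 3: the bound on $g$.} Since $\partial_tg=-Bg-Bh$ and $g_1=0$, Duhamel's formula applies. Put $t':=\max\{1,t/2\}$ and integrate by parts in time on $[t',t]$:
\[
-g_t=\int_1^{t'}Be^{-(t-\tau)B}h_\tau\dd\tau+\bigl(1-e^{-(t-t')B}\bigr)h_{t'}+\int_{t'}^t\bigl(1-e^{-(t-\tau)B}\bigr)\cN_\tau\dd\tau.
\]
All these operators are diagonal for the norms $[\cdot]_\ell$. The first integral is present only if $t>2$, and its multipliers are then at most $2/t$. In the last integral, $(1-e^{-(t-\tau)b_j})\omega_j\le Ck$ by \eqref{eq:mult}. Hence
\[
[g_t]_r\le2\sup_\tau[h_\tau]_r+Ck\int_{t'}^t[\cN_\tau]_{r-1}\dd\tau.
\]
The inequalities of Step 2 give
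\[
\norm{\cN}_{r-1}\lesssim\norm{u}_{C^1}Y_r+\bigl(\norm{f}_{C^0}+\norm{u}_{C^0}\bigr)\norm{u}_{r+1}.
\]
By \eqref{eq:list} at time $t'$, we get $k\int_{t'}^t[\cN]_{r-1}\lesssim YY_r$. Together with \eqref{eq:h}, this proves \eqref{eq:boot}.

\emph{Step 4: conclusion.} Increase $C'$ so that the last term of \eqref{eq:boot} can be absorbed. Then $Y\le\Theta^{-C'}$ implies $Y_r\lesssim\norm{f_1}_r$ for $r\in\{s_0,s\}$. If $C_s$ is large enough, this gives $Y\le\frac12\Theta^{-C'}$. Now $Y$ is continuous in $T_*$ and equals $\norm{f_1}_{s_0}$ at $T_*=1$. So the assumption on $Y$ holds for every $T_*$. The claims follow from \eqref{eq:E} and \eqref{eq:decay} with $r=s$.
\end{proof}

We say that a solution \emph{converges smoothly} to $w$ if two conditions hold. First, for all $r,m\in\mathbb N$, as $t\to\infty$,
\begin{equation}\label{eq:smooth}
\norm{\rho_t-w}_{C^r}=O\bigl((\log t)^{-m}\bigr),\qquad
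\inner{\rho_t-w}{K(\rho_t-w)}=O\bigl(t^{-1}(\log t)^{-m}\bigr),
\end{equation}
with constants that may depend on the kernel and the solution. Second, the flow maps $X_t$ converge in $C^\infty$ to a diffeomorphism of $M$. This diffeomorphism then pushes the initial density forward to $w$.

\begin{corollary}[Smooth convergence]\label{cor:smooth}
If the assumptions of Proposition~\ref{prop:basin} hold with $s=s_0+1$, then the solution converges smoothly to $w$.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:basin} gives $\norm{f_t}_{s_0}\to0$. For any larger $s$, condition \eqref{eq:hyp} holds with a larger $\Theta$. The smallness assumption involves only $\norm{f}_{s_0}$, so the proposition applies with this $s$ from some later time on. As $k(t)^2\ge\frac12\log t$, this proves \eqref{eq:smooth}.

Summing over dyadic time intervals shows that the velocity is integrable in time in every $C^r$ norm. By Gr\"onwall's inequality, all derivatives of $X_t$ are bounded uniformly in time, and $\dist(X_tx,X_ty)\ge c\dist(x,y)$ with $c>0$. Hence $\partial_tX_t$ is integrable in every $C^r$. The limit of $X_t$ is thus an injective local diffeomorphism of a closed connected manifold, and so a diffeomorphism.
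\end{proof}

\section{Convergence to equilibrium}\label{sec:main}

\subsection{Convergence from large data}

The two preceding subsections now combine to give the main results. Since the potential of $\mu_D$ is constant, the second quantity in \eqref{eq:smooth} is, for attention, a multiple of the energy gap $\cE_D(\mu_t)-\cE_D(\mu_D)$.

\begin{theorem}[Convergence of repulsive self-attention]\label{thm:attention}
Let $d\ge2$ and $a\ge0$, and let $\rin$ be a smooth positive probability density on $\Sph$. There is $\beta_0=\beta_0(d,a,\rin)$ such that, for every symmetric
\[
D=\beta I+A\qquad\text{with}\qquad\beta\ge\beta_0,\quad0\preceq A\preceq aI,
\]
the solutions of \eqref{eq:W} and \eqref{eq:S} starting from $\rin$ converge smoothly to the minimizer $\mu_D$.

Moreover, for every $r$ there are $C_r$ and $\beta_r$, depending only on $r,d,a,\rin$, such that for $\beta\ge\beta_r$,
\begin{equation}\label{eq:uniform}
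\sup_{t\ge0}\norm{\rho_t-\bar\rho_t}_{C^r}+\Bigl\|w_D-\frac{e^{-V}}{\int e^{-V}}\Bigr\|_{C^r}\le\frac{C_r}{\beta},
\qquad V(x)=x^\top Ax.
\end{equation}
For \eqref{eq:S}, $\rho_t$ is the density of $\mu_t$ and $\partial_t\bar\rho=\Delta\bar\rho+\diver(\bar\rho\nabla V)$. For \eqref{eq:W}, $\rho_t$ is the density of $\mu_{t/Z_\beta}$ and $\partial_t\bar\rho=\diver(\bar\rho\nabla(e^V\bar\rho))$. In both cases $\bar\rho_0=\rin$.
\end{theorem}

\begin{proof}
Fix $s\ge s_0+1$, and let $C_s$ be the exponent from Proposition~\ref{prop:basin}. Apply Proposition~\ref{prop:entry} with Sobolev index $s+2+n$ and with $N\ge3C_s+1$. By \eqref{eq:close}, $w$ is bounded in $C^{s+2}$ and bounded away from zero, uniformly for large $\beta$. By Proposition~\ref{prop:spec}, condition \eqref{eq:hyp} therefore holds with $\Theta=\beta^3$ for large $\beta$. For \eqref{eq:S} we use the kernel $K/c_\beta$, which leaves the equation unchanged.

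By \eqref{eq:entry},
\[
\norm{\rho_T-w}_s\le\beta^{-N}\le\beta^{-1}\Theta^{-C_s}.
\]
Thus Proposition~\ref{prop:basin} applies after a shift of time. Taking $s=s_0+1$ determines $\beta_0$, and Corollary~\ref{cor:smooth} gives smooth convergence for every $\beta\ge\beta_0$.

For general $s$, the proposition gives $\norm{\rho_t-w}_s\le\beta^{-1}$ for all $t\ge T$. Combining this with \eqref{eq:close} and choosing $s\ge r+n$ proves \eqref{eq:uniform}.
\end{proof}

In particular, tokens do not cluster in this regime. The distance between two characteristics remains comparable to their initial distance at every depth.

\begin{theorem}[Convergence of the Gaussian MMD flow]\label{thm:mmd}
Let $M$ be $\mathbb S^n$ or $\mathbb R^n/\mathbb Z^n$, $n\ge1$, and let $\rin$ and $\pi$ be smooth positive probability densities on $M$. There is $\beta_0=\beta_0(M,\rin,\pi)$ such that, for every fixed $\beta\ge\beta_0$, the solution of
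\[
\partial_t\rho=\diver\bigl(\rho\,\nabla G_\beta(\rho-\pi)\bigr),\qquad\rho_0=\rin,
\]
converges smoothly to $\pi$.
\end{theorem}

\begin{proof}
Let $s=s_0+1$. Here $w=\pi$ does not depend on $\beta$, so Proposition~\ref{prop:spec} gives \eqref{eq:hyp} with $\Theta=\beta^3$ for large $\beta$. Proposition~\ref{prop:entry}, in the Gaussian case and with $N\ge3C_s$, provides a time at which $\norm{\rho-\pi}_s\le\Theta^{-C_s}$. Corollary~\ref{cor:smooth} applies from that time on.
\end{proof}

\begin{remark}[Scope]
In both theorems the threshold is chosen after the initial density. We do not assert convergence from all densities at a single value of $\beta$. Initial densities that vanish or are rough, and matrices $D=\beta D_0$ with a fixed non-scalar $D_0$, are not covered by these theorems.
\end{remark}

\subsection{Finitely many tokens and general interaction matrices}

Empirical measures solve \eqref{eq:W} and \eqref{eq:S} exactly, so the next statement applies to finite systems of tokens.

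\begin{corollary}[Mean-field limit uniform in depth]\label{cor:tokens}
Let $D$ and $\mu_t$ be as in Theorem~\ref{thm:attention}, with $\beta\ge\beta_0$. If $\mu^i_t$ are solutions of the same equation and $\mu^i_0$ converges weakly to $\mu_0$, then $\sup_{t\ge0}W_2(\mu^i_t,\mu_t)\to0$ as $i\to\infty$, where $W_2$ is the Wasserstein distance.
\end{corollary}

\begin{proof}
Let $\varepsilon>0$. The energy is continuous on a compact space and has a unique minimizer. So there is $\eta>0$ such that $\cE_D(\nu)<\cE_D(\mu_D)+\eta$ implies $W_2(\nu,\mu_D)<\varepsilon$. By Theorem~\ref{thm:attention}, $\mu_T$ satisfies this energy bound for some $T$. On $[0,T]$ the convergence $\mu^i_t\to\mu_t$ is uniform, so $\mu^i_T$ satisfies the bound for large $i$. The energy decreases along solutions, and hence $W_2(\mu^i_t,\mu_t)<2\varepsilon$ for all $t\ge T$.
\end{proof}

\begin{corollary}[Reaching an arbitrary minimizer]\label{cor:all}
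Let $D\succ0$ be symmetric, and consider either \eqref{eq:W} or \eqref{eq:S}.
\begin{enumerate}[(i)]
\item Solutions starting from smooth probability densities sufficiently close to $w_D$ in $H^{d+2}$ converge smoothly to $\mu_D$.
\item For every smooth positive $\rin$ there is a piecewise constant, positive definite $D(t)$, with finitely many jumps and equal to $D$ for large $t$, such that the solution starting from $\rin$ converges smoothly to $\mu_D$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Proposition~\ref{prop:spec} and Corollary~\ref{cor:smooth}, since $s_0=d+2$.

For (ii), let $D'$ range over the segment joining $D_1:=\beta_0(d,0,\rin)I$ to $D$. We use two facts from \citet[Sections~3 and~4.2]{kachaiev}. The map $D'\mapsto\mu_{D'}$ is weakly continuous. Also, $w_{D'}$ is a multiple of the conormal derivative of the Dirichlet Green function of $1-\operatorname{Tr}(D'^{-2}\nabla^2)$ in the unit ball with pole at the origin, and the factor is $2\cE_{D'}(\mu_{D'})$ up to sign and the area of the sphere.

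The Green function is dominated by the fundamental solution. Boundary Schauder estimates therefore bound $w_{D'}$ in every $C^r$, uniformly on the segment. It follows that $D'\mapsto w_{D'}$ is continuous in every $C^r$, and that $w_{D'}$ is uniformly bounded below. So \eqref{eq:hyp} holds with a single $\Theta$, and (i) holds with a single radius $\delta$ along the segment.

Choose $D_1,\dots,D_m=D$ on the segment with $\norm{w_{D_i}-w_{D_{i+1}}}_{s_0}\le\delta/2$. Run the flow with $D_i$ until $\norm{\rho-w_{D_i}}_{s_0}\le\delta/2$, and then switch to $D_{i+1}$. The first switch occurs in finite time by Theorem~\ref{thm:attention}, and the others do so by (i). After the last switch, (i) gives the claim.
\end{proof}

\end{document}
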